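\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}

\title{A Label-Free Generalization Bound with a Fast Rate for\\ Variance-Invariance-Covariance Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoders trained with Variance-Invariance-Covariance Regularization (VICReg) support accurate linear probes. However, the downstream generalization bound of Shwartz-Ziv et al.\ depends on the unknown labels of the pre-training data, and it counts the invariance loss as an error that no number of labels removes. In this paper, we remove both features, for the same data model and downstream loss. We first show that, for all positive loss weights, the excess VICReg loss controls a spectral statistic of the embeddings. We then bound the error of a ridge probe by the square root of the excess loss plus a term of order $J/n$, where $2J$ is the invariance loss and $n$ is the number of labels. The bound needs only second moments and contains no constant that depends on the fitted probe. At any minimizer of the VICReg loss, minimum-norm least squares attains the rate $J/n$. Lower bounds show that both terms are sharp, and that regularization is necessary away from minimizers.
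\end{abstract}

\section{Introduction}

Self-supervised learning (SSL) trains an encoder on unlabeled data so that later tasks can be solved with few labels. VICReg \cite{bardes} does this by pulling together the embeddings of related inputs, while keeping the coordinates of the embedding spread out and weakly correlated. The encoder is then frozen, and a linear probe is fitted to a labeled sample.

Shwartz-Ziv, Balestriero, Kawaguchi, Rudner and LeCun \cite[Theorem 3]{sz} proved a generalization bound for this procedure, which has since been applied to other SSL objectives \cite{sansone}. Their bound does not, however, show that a small VICReg loss implies a small downstream error. One of its terms is the regression error on the \emph{unknown labels} of the pre-training set. Another is the invariance loss, which can be large even at a global minimizer of the objective. Its constants depend on the fitted probe, and its rate in the number $n$ of labels is $n^{-1/2}$.

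In this paper, we prove the missing implication, with a faster rate. Consider $K$ balanced classes with one-hot labels, an embedding dimension of at least $K-1$, and $n\gtrsim K\ln K$ labels. For fixed loss weights and confidence level, our main result states that a ridge probe $h$ on an encoder $f$ satisfies
\[
\E\|h(x)-y\|\;\lesssim\;\sqrt{\frac{\cL(f)-\cL^*}{K}}+\frac{J}{n}.
\]
Here $\cL$ is the VICReg loss, $\cL^*$ is its optimal value, which does not depend on the data distribution, and $2J$ is the invariance loss. Thus the invariance loss sets the number of labels that are needed, while the excess loss sets the accuracy that can be reached.

We make four contributions:
\begin{enumerate}
\item We show that the VICReg loss itself, with its hinge on the standard deviations, controls a label-free spectral defect for all positive weights (Section~\ref{sec:defect}).
\item We bound the downstream error by this defect and $J/n$, assuming only that the embeddings have second moments (Section~\ref{sec:main}).
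\item For the unregularized probe of \cite{sz} on an arbitrary encoder, we remove the unknown labels from their bound and make its invariance term decay with $n$ (Section~\ref{sec:post}).
\item We prove lower bounds for both terms of the main bound. They also show that the rate $J/n$ cannot be reached through a bound on the squared loss (Section~\ref{sec:lower}).
\end{enumerate}

\section{Background \& Preliminaries}

\subsection{The Latent Class Model}

We use the model of \cite{arora}, as adopted in \cite{sz}. A label $y$ is drawn from a set $\cY\subset\R^r$ of $K\ge2$ vectors, with probabilities $p_y\ge p_{\min}>0$. An input $x$ is then drawn from a distribution $\mathcal D_y$, and $y$ is a function of $x$. A positive pair $(x^+,x^{++})$ consists of two independent inputs with one hidden label. The labeled sample $S$ has $n$ independent examples, and the unlabeled sample $\bar S$ has $m$ independent pairs. The encoder $f$, with values in $\R^d$, may depend on $\bar S$ but is independent of $S$.

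\paragraph{Notation.}
We put $k=K-1$ and assume that $d\ge k$ and $\E\|f(x)\|^2<\infty$. Let $\mu=\E f(x)$, $\mu_y=\E[f(x)\mid y]$ and $\xi=f(x)-\mu_y$. The covariance of $f(x)$ is $\Sigma=\Sigma_B+\Sigma_W$, where $\Sigma_B=\Cov(\mu_y)$ has rank at most $k$ and $\Sigma_W=\Cov(\xi)$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$. Conditional independence gives
\[
J:=\tfrac12\E\|f(x^+)-f(x^{++})\|^2=\tr\Sigma_W .
\]
We write $P$ and $P_n$ for averages over the population and over $S$. For $\delta\in(0,1)$ we put $\Lambda=\ln(4/\delta)$. The letter $C$ denotes a universal constant that may change between occurrences.

\paragraph{Probes.}
A probe is a map $h(x)=Wf(x)+b$. As in \cite{sz}, its risk is $R(h)=\E\|h(x)-y\|$. The ridge probe $h_\nu$ minimizes $P_n\|h(x)-y\|^2+\nu\|W\|_F^2$. Its limit $h_0$ as $\nu\downarrow0$ is the least-squares probe with the smallest $\|W\|_F$. We include an intercept because VICReg does not determine the mean of $f$. The scale of the labels enters through
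\[
\sigma^2=\|\Cov(y)\|_{\op},\qquad \zeta=\sigma/\sqrt{p_{\min}}.
\]
Balanced one-hot labels have $\sigma^2=1/K$ and $\zeta=1$.

\subsection{Variance-Invariance-Covariance Regularization}

Fix $\alpha,\beta,\eta,\gamma>0$ and $0\le\epsilon<\gamma^2$. With normalizing factors absorbed into the weights, the population loss is $\cL(f)=2\eta J+\Phi(\Sigma)$, where
\[
\Phi(\Sigma)=\alpha\sum_{j}\Big(\gamma-\sqrt{\Sigma_{jj}+\epsilon}\Big)_++\beta\sum_{j\ne l}\Sigma_{jl}^2 .
\]
Every encoder has $\cL(f)\ge\cL^*$, where
\begin{equation}\label{eq:star}
\cL^*=\min\big\{2\eta\tr\Gamma_W+\Phi(\Gamma_B+\Gamma_W):\ \Gamma_B,\Gamma_W\succeq0,\ \operatorname{rank}\Gamma_B\le k\big\}.
\end{equation}
The minimum exists by compactness, since scaling a coordinate down to variance $\gamma^2$ does not increase the objective. It depends only on $d$, $K$ and the parameters of the loss.

Suppose that the square-integrable functions with zero mean in every class form a space of dimension at least $d$. Then $\cL^*$ is attained by an encoder: add a function of $y$ with covariance $\Gamma_B$ to a vector of such functions with covariance $\Gamma_W$. We call $f$ a \emph{minimizer} if $\cL(f)=\cL^*$.

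\subsection{Downstream Guarantees for Self-Supervised Learning}

Let $W_S$ and $W_{\bar S}$ be the minimum-norm least-squares matrices, without intercept, fitted to $S$ and to $\bar S$ with its hidden labels. Let $e_S$ and $e_{\bar S}$ be their root-mean-square training residuals, and put $c=\|W_S-W_{\bar S}\|_{\op}$. The complete form of the bound in \cite{sz} is
\begin{equation}\label{eq:old}
R(W_Sf)\le c\,\bar I+2e_{\bar S}+e_S+Q .
\end{equation}
Here $\bar I$ is a high-probability upper bound on $\E\|f(x^+)-f(x^{++})\|$, made of its empirical value and complexity and confidence terms. The remainder $Q$ includes the Rademacher complexity of probes composed with encoders. It also includes terms of order at least $(c\tau+\kappa_S)/\sqrt n$, where $\tau$ bounds $\|f(x^+)-f(x^{++})\|$ and $\kappa_S$ bounds the loss of $W_S$. The label-agnostic estimate of $e_{\bar S}$ proposed in \cite{sz} is at least $\sqrt{m-d}$ for unit-norm labels, so it is uninformative once $m>d$.

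Other guarantees come from the spectral view of SSL \cite{haochen,bl,cabannes,zhai}. Where that work treats VICReg, it typically replaces $\Phi$ by a rotation-invariant penalty or a whitening constraint. Chapman et al.\ \cite{chapman} keep the original penalty and relate its optima to canonical correlation analysis. More recent work gives few-shot classification bounds from class geometry \cite{luthra1,luthra2}, transductive rates on augmentation graphs \cite{oberman}, and asymptotics for two-stage estimation \cite{tinati}. We return to the closest results in Section~\ref{sec:compare}.

\section{The VICReg Objective and the Spectrum of the Covariance}\label{sec:defect}

For $\theta>0$, we define the \emph{defect} of an encoder by
\begin{equation}\label{eq:defect}
\Delta_\theta=\frac1\theta\Big(J-\sum_{j>k}\lambda_j\Big)+\sum_{j\le k}\Big(1-\frac{\lambda_j}{\theta}\Big)_+^2 .
\end{equation}
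It depends on the data only through $K$, $J$ and $\Sigma$. Since $\Sigma_B\preceq\Sigma$ has rank at most $k$, we always have $J\ge\sum_{j>k}\lambda_j$. The first term of \eqref{eq:defect} therefore measures the avoidable part of the invariance loss. Meil\u{a} \cite{meila} used the same gap to certify $K$-means clusterings. The second term measures collapse among the leading $k$ directions.

The penalty $\Phi$ is not a function of the spectrum. It nevertheless controls the defect.

\begin{theorem}\label{thm:cal}
Let $\theta=\min\{\gamma^2-\epsilon,\ \alpha/(4\beta\gamma)\}$ and $\rho=\min\{2\eta\theta,\ \beta\theta^2\}$. Every encoder satisfies
\[
\Delta_\theta\le\frac{\cL(f)-\cL^*}{\rho}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cal}.
\end{proof}

The proof does not identify the minimizers and needs no eigenvalue gap. It uses the fact that $\Phi(\Sigma)-\beta\|\Sigma-\theta I\|_F^2$ cannot increase when a positive semidefinite matrix is added to $\Sigma$.

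\section{Generalization Bounds for Downstream Tasks}

\subsection{A Label-Free Bound with a Fast Rate}\label{sec:main}

We now state the main result. It applies to any encoder, however it was trained.

\begin{theorem}\label{thm:main}
Fix $f$, $\theta>0$ and $\delta\in(0,1)$, and suppose that $np_{\min}\ge36\ln(8K/\delta)$. Let $\bar J\ge J$ and $\nu=\bar J\Lambda/n$. With probability at least $1-\delta$ over $S$,
\begin{equation}\label{eq:main}
R(h_\nu)\le C\left(\sigma\sqrt{\frac{\Delta_\theta}{\delta}}+\frac{\zeta\,\bar J\,\Lambda}{\theta\,n}\right).
\end{equation}
If $\Delta_\theta=0$, the same bound holds for the minimum-norm probe $h_0$. If $\|f(x^+)-f(x^{++})\|\le\tau$ almost surely, then $\Delta_\theta/\delta$ may be replaced by $\Delta_\theta+\tau^2\Lambda/(\theta n)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By Theorem~\ref{thm:cal}, the first term is at most $C\sigma\sqrt{(\cL(f)-\cL^*)/(\rho\delta)}$ for the value of $\theta$ given there. In particular, at every VICReg minimizer,
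\[
R(h_0)\le \frac{C\zeta J\ln(4/\delta)}{\theta n}.
\]
The dimension does not appear in \eqref{eq:main}, and the embeddings may be heavy-tailed.

Two observations give the rate. First, subtracting two labeled examples of the same class cancels the class mean. The empirical process that must be controlled therefore involves only $\xi$, and has size $\sqrt{J/n}$. Second, a small defect provides an accurate probe whose matrix is an average of the embeddings with bounded coefficients. This lets us bound the effect of the ridge penalty by the very error that we are estimating. Solving the resulting inequality squares the rate.

\paragraph{Finite unlabeled samples.}
Let $\hat J=\frac1{2m}\sum_i\|f(x_i^+)-f(x_i^{++})\|^2$, and let $\hat\Sigma$ be the covariance of the empirical distribution of the $2m$ embeddings. Define $\hat\cL$ and $\hat\Delta_\theta$ by substituting $(\hat J,\hat\Sigma)$ for $(J,\Sigma)$. Let $\cF$ be a class of encoders with $\|f(x)\|\le B$. For $\psi_{f,i}=(f(x_i^+),f(x_i^{++}),B)\in\R^{2d+1}$ and independent uniform signs $s_i$, put
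\[
\mathfrak R_m=\frac1{\sqrt m}\,\E\sup_{f\in\cF}\Big\|\sum_{i=1}^m s_i\psi_{f,i}\psi_{f,i}^\top\Big\|_*,
\qquad
Q_m=\frac{8\mathfrak R_m+17B^2\sqrt{\ln(1/\delta)}}{\sqrt m},
\]
where $\|\cdot\|_*$ is the trace norm.

\begin{corollary}\label{cor:m}
Take $\theta,\rho$ as in Theorem~\ref{thm:cal} and $n$ as in Theorem~\ref{thm:main}. Let $f\in\cF$ be selected using $\bar S$, and put $\nu=(\hat J+Q_m)\Lambda/n$ and
\[
\bar\Delta=\min\left\{\frac{\hat\cL(f)-\cL^*+2(\eta+\beta\theta)Q_m}{\rho},\ \ \hat\Delta_\theta+\frac{2Q_m}{\theta}\right\}.
\]
With probability at least $1-2\delta$ over both samples,
\[
R(h_\nu)\le C\left(\sigma\sqrt{\frac{\bar\Delta}{\delta}}+\frac{\zeta(\hat J+Q_m)\Lambda}{\theta n}\right).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:m}.
\end{proof}

The second entry in the minimum can be evaluated without solving \eqref{eq:star}.

\subsection{A Bound for the Unregularized Probe on Any Encoder}\label{sec:post}

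When the defect is positive, a bound for unregularized least squares must involve the fitted probe; see Theorem~\ref{thm:lower}(d). The next result is of this kind, and it can be compared directly with \eqref{eq:old}.

\begin{theorem}\label{thm:post}
Fix $f$ and a matrix $W_0$ independently of $S$, and let $D=K+\Lambda$. With probability at least $1-\delta$, every probe $h=Wf+b$ whose loss $\ell=\|h(x)-y\|$ is almost surely at most $\kappa_h$ satisfies
\[
|R(h)-P_n\ell|\le C\left(\sqrt{\frac{D\,P_n\ell^2}{n}}+\|W-W_0\|_F\sqrt{\frac Jn}+\frac{\kappa_hD}{n}\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:post}.
\end{proof}

\subsection{Comparison with Earlier Bounds}\label{sec:compare}

\paragraph{The bound of Shwartz-Ziv et al.}
With $W_0=0$, Theorem~\ref{thm:post} makes no reference to the labels of $\bar S$. To compare terms, take instead $W_0=W_{\bar S}$. The columns of $W_S-W_{\bar S}$ lie in the span of $\cY$, so its Frobenius norm is at most $c\sqrt K$. Also $J\le\tau\bar I/2$ on the event that $\bar I$ is valid. Hence
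\begin{equation}\label{eq:new}
R(W_Sf)\le\Big(1+C\sqrt{D/n}\Big)e_S+Cc\sqrt{\frac{K\tau\bar I}{n}}+\frac{C\kappa_SD}{n}.
\end{equation}
The term $2e_{\bar S}$ and the complexity of the composed class have disappeared. Moreover,
\[
2c\sqrt{K\tau\bar I/n}\le(K^2/n)^{1/4}\big(c\bar I+c\tau/\sqrt n\big).
\]
For $n\ge D^2$, \eqref{eq:new} is therefore at most a universal multiple of \eqref{eq:old}. As $n$ grows, everything in \eqref{eq:new} except $e_S$ becomes a vanishing fraction of \eqref{eq:old}. Theorem~\ref{thm:main} goes further and eliminates $e_S$, $c$ and $\kappa_S$ as well.

\paragraph{Few-shot and transductive bounds.}
The closest recent result is that of Luthra et al.\ \cite[Theorem 3.4]{luthra2}. For whitened embeddings and two balanced classes, they bound the nearest-centroid classification error by a quantity of order $1-B(f)+d/n$. Here $B(f)$ is the fraction of the label variance that $f$ explains linearly. Their model of the views is more general than ours, and their bound is linear in the unexplained variance. When $B(f)=1$, Theorem~\ref{thm:main} gives the same order for $R$, which for one-hot labels is at least $1/\sqrt2$ times the classification error. It also covers any number of classes, needs no whitening, and replaces $d$ by $J$ and $B(f)$ by a label-free quantity. The $1/n$ rate in \cite{oberman} is for transductive classification with a graph regularizer, whereas ours is for a linear probe on fresh inputs.

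\paragraph{Linear regression.}
The representation of our reference probe is a source condition, a standard route to fast rates \cite{burger,caponnetto}. Statistical analyses of ridge regression and interpolation commonly assume bounded, Gaussian or small-ball designs \cite{caponnetto,koehler,chinot}. VICReg guarantees none of these, since it constrains only second moments. Theorem~\ref{thm:post} is an optimistic rate in the sense of \cite{srebro}. Its proof adapts localization \cite{bbm} and the covariance splitting of \cite{koehler} to the latent class model.

\section{Lower Bounds for Downstream Tasks}\label{sec:lower}

We call $h$ a \emph{span probe} if the rows of $W$ lie in the span of the labeled embeddings. This includes ridge regression with any penalty, minimum-norm least squares, and gradient descent from zero on any loss of the outputs.

\begin{theorem}\label{thm:lower}
Consider $K\ge2$ balanced classes with one-hot labels. Let $(\eta,\alpha,\beta,\gamma,\epsilon)=(2,10,1,1,0)$, so that $\theta=\rho=1$. In (a) and (b), let $M\ge3$ be an integer and $n\ge KM$.
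\begin{enumerate}
\item[(a)] There are a distribution and a VICReg minimizer with $KM/2\le J\le KM$ such that, with probability at least $1/2$, every span probe has
\[
R(h)\ge\frac{J}{500\,n}\qquad\text{and}\qquad \E\|h(x)-y\|^2\ge\frac{J}{6000\,n}.
\]
\item[(b)] There are an encoder and a family of distributions, each with $\Delta_1=0$ and $J=KM$, such that every learner that uses only $f$ and $S$ has expected risk at least $J/(100n)$ on some member. The learner may output a nonlinear predictor.
\item[(c)] For each $t\in(0,1]$, there are a distribution and an encoder with $\cL(f)-\cL^*=4kt$ such that every probe has $R(h)\ge\sqrt t/6$.
\item[(d)] Let $K=2$ and $n\ge10$. There is a distribution with uniformly bounded encoders for which $J$ and $\cL(f)-\cL^*$ are arbitrarily small, while $R(h_0)$ is arbitrarily large with probability at least $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
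See Appendix~\ref{app:lower}.
\end{proof}

At a fixed confidence level, parts (a) and (b) match the term $J/n$, and part (c) matches the term $\sqrt{(\cL(f)-\cL^*)/K}$. The second inequality in (a) shows that bounding the squared loss of a span probe and taking a square root can give at best $\sqrt{J/n}$.

\section{Limitations}

Like \cite{sz}, we assume that positive pairs are independent given the class and that the probe reads the embedding on which the loss is computed. Neither is exact in practice. We do not show that training reaches a small excess loss. The label-free bound requires the number of classes and a lower bound on their probabilities. Its dependence on the unlabeled sample is $\sqrt{Q_m}$, typically of order $m^{-1/4}$, and we do not claim that this or the dependence on $\delta$ is optimal. The lower bounds concern balanced classes and one choice of weights, and (a) and (b) have $J\ge K$. They do not cover probes that reuse the positive pairs.

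\section{Conclusions}

In the latent class model, a small excess VICReg loss is sufficient for accurate linear probing, for all positive loss weights. The invariance loss that remains at a minimizer costs only $J/n$ in downstream error, and this rate is sharp. Natural next steps are to extend the argument to general augmentations and to find the optimal dependence on the number of unlabeled pairs.

\appendix
\section*{Appendix}

\begin{itemize}
\item Appendix~\ref{app:known} states the classical results that we use.
\item Appendix~\ref{app:cal} proves Theorem~\ref{thm:cal}.
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:m}.
\item Appendix~\ref{app:post} proves Theorem~\ref{thm:post}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\end{itemize}

\section{Known Lemmas}\label{app:known}

We use the usual inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid, together with the following results. The $s_i$ are independent uniform signs, and suprema over $\cF$ are assumed measurable.

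\begin{lemma}[Symmetrization and contraction {\cite[Lemma 6.3, Theorem 4.12]{lt}}]\label{lem:lt}
Let $F:[0,\infty)\to[0,\infty)$ be convex and increasing. For independent $z_i$ and a class of integrable functions $g$,
\[
\E F\Big(\sup_g\Big|\sum_i\big(g(z_i)-\E g(z_i)\big)\Big|\Big)\le\E F\Big(2\sup_g\Big|\sum_is_ig(z_i)\Big|\Big).
\]
For a bounded set $T\subset\R^N$ and a $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$,
\[
\E F\Big(\tfrac12\sup_{t\in T}\Big|\sum_is_i\varphi(t_i)\Big|\Big)\le\E F\Big(\sup_{t\in T}\Big|\sum_is_it_i\Big|\Big).
\]
\end{lemma}

\begin{lemma}[Talagrand's inequality \cite{bousquet}]\label{lem:tal}
Consider a separable class of functions $g$ with values in $[0,1]$ and $Pg^2\le v$. Let $X=\sup_g|(P_n-P)g|$. With probability at least $1-e^{-t}$, we have $X\le2\E X+C(\sqrt{vt/n}+t/n)$.
\end{lemma}

\begin{lemma}[Eigenvalue inequalities \cite{bhatia,horn}]\label{lem:mat}
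Let $\Gamma,\Gamma'$ be symmetric $d\times d$ matrices, with eigenvalues in decreasing order, and let $k\le d$.
\begin{enumerate}
\item[(i)] If $\Gamma\succeq\Gamma'$, then $\lambda_j(\Gamma)\ge\lambda_j(\Gamma')$ for all $j$.
\item[(ii)] For orthonormal $v_1,\dots,v_k$, we have $\sum_{j\le k}v_j^\top\Gamma v_j\le\sum_{j\le k}\lambda_j(\Gamma)$.
\item[(iii)] $\sum_j|\lambda_j(\Gamma)-\lambda_j(\Gamma')|\le\|\Gamma-\Gamma'\|_*$.
\item[(iv)] There is an orthogonal projection of rank $k$ whose diagonal entries all equal $k/d$.
\end{enumerate}
\end{lemma}

\section{The VICReg Objective Controls the Defect}\label{app:cal}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Let $\varphi(t)=\alpha(\gamma-\sqrt{t+\epsilon})_+-\beta(t-\theta)^2$. For every $\Gamma\succeq0$,
\begin{equation}\label{eq:split}
\Phi(\Gamma)=\beta\|\Gamma-\theta I\|_F^2+\sum_j\varphi(\Gamma_{jj}).
\end{equation}
The function $\varphi$ is nonincreasing on $[0,\infty)$. On $[\theta,\infty)$, both of its terms are nonincreasing. On $(0,\theta)$ we have $t+\epsilon<\gamma^2$, and so
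\[
\varphi'(t)=-\frac{\alpha}{2\sqrt{t+\epsilon}}+2\beta(\theta-t)\le-\frac{\alpha}{2\gamma}+2\beta\theta\le0 .
\]

Take any $\Sigma=\sum_j\lambda_ju_ju_j^\top\succeq0$, with orthonormal $u_j$ and decreasing $\lambda_j$. Set
\[
\Gamma_B=\sum_{j\le k}\max\{\lambda_j,\theta\}u_ju_j^\top,\qquad \Gamma_W=\sum_{j>k}\lambda_ju_ju_j^\top .
\]
This pair is feasible in \eqref{eq:star}. Its sum $\Gamma$ satisfies $\Gamma\succeq\Sigma$, so $\varphi(\Gamma_{jj})\le\varphi(\Sigma_{jj})$ for all $j$. By \eqref{eq:split},
\[
\cL^*\le2\eta\sum_{j>k}\lambda_j+\Phi(\Sigma)-\beta\sum_{j\le k}(\theta-\lambda_j)_+^2 .
\]
For any real number $J$, this rearranges to
\begin{equation}\label{eq:H}
2\eta J+\Phi(\Sigma)-\cL^*\ \ge\ H(J,\Sigma):=2\eta\Big(J-\sum_{j>k}\lambda_j\Big)+\beta\sum_{j\le k}(\theta-\lambda_j)_+^2 .
\end{equation}
For the population quantities of an encoder, Lemma~\ref{lem:mat}(i) gives $\tr\Sigma_B\le\sum_{j\le k}\lambda_j$, and hence $J\ge\sum_{j>k}\lambda_j$. Both terms of $H$ are then nonnegative, so $H(J,\Sigma)\ge\rho\Delta_\theta$.
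\end{proof}

\section{The Label-Free Generalization Bound}\label{app:main}

\subsection{A Reference Probe}

\begin{lemma}\label{lem:ref}
There are a probe $h^*=W^*f+b^*$ and vectors $a_y\in\R^r$ such that
\[
\E\|h^*(x)-y\|^2\le16\sigma^2\Delta_\theta,\qquad \|W^*\|_{\op}^2\le2\sigma^2/\theta,
\]
and
\[
W^*=\E[a_yf(x)^\top],\qquad \E a_y=0,\qquad \max_y\|a_y\|\le A:=2\zeta/\theta .
\]
\end{lemma}

\begin{proof}
Write $\Sigma_B=\sum_{j\le k}\omega_jv_jv_j^\top$, with orthonormal $v_j$ and $\omega_1\ge\dots\ge\omega_k\ge0$. Since $J=\tr\Sigma-\tr\Sigma_B$,
\[
T:=J-\sum_{j>k}\lambda_j=\sum_{j\le k}(\lambda_j-\omega_j).
\]
Each summand is nonnegative by Lemma~\ref{lem:mat}(i). By Lemma~\ref{lem:mat}(ii),
\begin{equation}\label{eq:dir}
\sum_{j\le k}v_j^\top\Sigma_Wv_j=\sum_{j\le k}(v_j^\top\Sigma v_j-\omega_j)\le T .
\end{equation}
Let $G=\{j\le k:\omega_j\ge\theta/2\}$ and $G^c=\{1,\dots,k\}\setminus G$. If $j\in G^c$, then $\lambda_j-\omega_j\ge\theta/4$ or $\theta-\lambda_j\ge\theta/4$. Therefore
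\begin{equation}\label{eq:bad}
|G^c|\le\frac{4T}{\theta}+16\sum_{j\le k}(1-\lambda_j/\theta)_+^2 .
\end{equation}

The functions $\phi_j(y)=\langle v_j,\mu_y-\mu\rangle/\sqrt{\omega_j}$, for $j\in G$, are centered and orthonormal in $L^2(p)$. Complete them to an orthonormal basis $\phi_1,\dots,\phi_k$ of the centered functions on $\cY$. Then $\sum_j\phi_j(y)^2=1/p_y-1$. Expand the label as $y=\E y+\sum_jc_j\phi_j(y)$. Since $\sum_jc_jc_j^\top=\Cov(y)$, the matrix with columns $c_j$ has operator norm $\sigma$. Define
\[
W^*=\sum_{j\in G}\frac{c_jv_j^\top}{\sqrt{\omega_j}},\qquad
h^*=\E y+W^*(f-\mu),\qquad
a_y=\sum_{j\in G}\frac{c_j\phi_j(y)}{\omega_j}.
\]
Then $\|W^*\|_{\op}^2\le2\sigma^2/\theta$, $\E a_y=0$ and $\|a_y\|\le2\sigma/(\theta\sqrt{p_y})$. For $j\in G$ we have $\E[\phi_j(y)f(x)]=\sqrt{\omega_j}\,v_j$, which gives $\E[a_yf(x)^\top]=W^*$. Finally,
\begin{equation}\label{eq:res}
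h^*(x)-y=W^*\xi-\sum_{j\in G^c}c_j\phi_j(y).
\end{equation}
The two terms are orthogonal in $L^2$ because $\E[\xi\mid y]=0$. By \eqref{eq:dir} and \eqref{eq:bad},
\[
\E\|h^*(x)-y\|^2\le\sigma^2\big(2T/\theta+|G^c|\big)\le16\sigma^2\Delta_\theta .\qedhere
\]
\end{proof}

\subsection{Pairing Examples within a Class}

We first control sums of Euclidean norms without dependence on the output dimension, using the classical Gaussian embedding of $\ell_2$ into $L^1$.

\begin{lemma}\label{lem:norm}
Let $z_i$ be finitely many independent random vectors with second moments, and put
\[
Z=\sup_{\|v\|\le1}\Big|\sum_i\big(|\langle v,z_i\rangle|-\E|\langle v,z_i\rangle|\big)\Big|,\qquad
Z'=\sup_{\|v\|\le1}\Big|\sum_is_i|\langle v,z_i\rangle|\Big| .
\]
Then $\E Z^2\le4\E Z'^2\le16\sum_i\E\|z_i\|^2$. Moreover, simultaneously for all matrices $V$,
\[
\Big|\sum_i\big(\|Vz_i\|-\E\|Vz_i\|\big)\Big|\le2Z\|V\|_F .
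\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:lt} with $F(t)=t^2$ gives $\E Z^2\le4\E Z'^2\le16\E\|\sum_is_iz_i\|^2=16\sum_i\E\|z_i\|^2$. For a standard Gaussian vector $g$, we have $\|Vz\|=\sqrt{\pi/2}\,\E_g|\langle V^\top g,z\rangle|$. The deviation in the last claim is thus at most $\sqrt{\pi/2}\,Z\,\E_g\|V^\top g\|\le2Z\|V\|_F$.
\end{proof}

\begin{lemma}\label{lem:pair}
Suppose that $np_{\min}\ge36\ln(8K/\delta)$. With probability at least $1-\delta/2$, the class counts satisfy $np_y/2\le n_y\le2np_y$, and every function $u(x,y)=b_y+V\xi$ satisfies
\[
P\|u\|\le40\,P_n\|u\|+C\|V\|_F\sqrt{J\Lambda/n}.
\]
No bound on the vectors $b_y$ is required.
\end{lemma}

\begin{proof}
By Chernoff's inequality, the bounds on the counts fail with probability at most $2Ke^{-np_{\min}/8}\le\delta/4$. Condition on a sequence of labels for which they hold. The inputs remain independent.

We use blocks, as in the median-of-means method \cite{ny}. Let $L=\lceil8\Lambda\rceil\le9\Lambda$. Then $n_y\ge2L$, so
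\[
N_y:=2\lfloor n_y/(2L)\rfloor\ge n_y/(2L)\ge np_y/(4L).
\]
Form $L$ disjoint blocks, each with $N_y$ examples of every class $y$. Give example $i$ the weight $w_i=p_{y_i}/N_{y_i}\le4L/n$. Within a block, the weights of class $y$ add up to $p_y$.

Fix a block and split it into pairs $\{i,i'\}$ with equal labels. Apply Lemma~\ref{lem:norm} to the vectors $w_i\xi_i$, and separately to the vectors $2w_i(\xi_i-\xi_{i'})$ indexed by the pairs. Call the resulting variables $Z_1$ and $Z_2$. The two sums of second moments are at most $4LJ/n$ and $16LJ/n$, so
\begin{equation}\label{eq:Z}
\E Z_1^2\le64LJ/n,\qquad \E Z_2^2\le256LJ/n .
\end{equation}

Let $e=\sum_iw_i\|u(x_i,y_i)\|$, where the sum is over the block. Within a pair, the vector $b_y$ cancels: $V(\xi_i-\xi_{i'})=u(x_i,y_i)-u(x_{i'},y_{i'})$. Let $\xi'$ be an independent copy of $\xi$ given $y$. Jensen's inequality and Lemma~\ref{lem:norm} give
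\[
P\|V\xi\|\le\E\|V(\xi-\xi')\|
\le\sum_{\{i,i'\}}2w_i\|V(\xi_i-\xi_{i'})\|+2Z_2\|V\|_F
\le2e+2Z_2\|V\|_F .
\]
For the class terms,
\[
P\|b_y\|=\sum_iw_i\|b_{y_i}\|\le e+\sum_iw_i\|V\xi_i\|\le e+P\|V\xi\|+2Z_1\|V\|_F .
\]
Combining these bounds, we obtain for all $u$ at once
\begin{equation}\label{eq:block}
P\|u\|\le P\|b_y\|+P\|V\xi\|\le5e+2(Z_1+2Z_2)\|V\|_F .
\end{equation}

Call the block good if $Z_1+2Z_2\le80\sqrt{LJ/n}$. By \eqref{eq:Z}, $\E(Z_1+2Z_2)^2\le1600LJ/n$, so each block is good with probability at least $3/4$. The blocks are independent. By Hoeffding's inequality, at least $L/2$ of them are good, except with probability $e^{-L/8}\le\delta/4$. On this event, the average of $e$ over the good blocks is at most
\[
\frac2L\cdot\frac{4L}{n}\sum_{i=1}^n\|u(x_i,y_i)\|=8P_n\|u\| .
\]
Averaging \eqref{eq:block} over the good blocks proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

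\begin{proof}
Work on the event of Lemma~\ref{lem:pair}. Take $h^*$ from Lemma~\ref{lem:ref}, and let $\hat e^2=P_n\|h^*(x)-y\|^2$. For an arbitrary $\nu>0$, let $W_\nu$ be the matrix of $h_\nu$, and put
\[
u=h_\nu-h^*,\qquad V=W_\nu-W^*,\qquad N^2=P_n\|u\|^2+\nu\|V\|_F^2 .
\]
The function $u$ has the form $b_y+V\xi$. Lemma~\ref{lem:pair} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:chi}
P\|u\|\le\chi N,\qquad \chi=C\sqrt{1+\frac{J\Lambda}{n\nu}} .
\end{equation}

The derivative of the ridge objective at $h_\nu$ in the direction $u$ vanishes. That is, $P_n\langle h_\nu-y,u\rangle+\nu\langle W_\nu,V\rangle_F=0$, or equivalently
\[
N^2=-P_n\langle h^*-y,u\rangle-\nu\langle W^*,V\rangle_F .
\]
Since $\E a_y=0$ and $u-Vf$ is constant, Lemma~\ref{lem:ref} gives
\[
|\langle W^*,V\rangle_F|=|P\langle a_y,Vf\rangle|=|P\langle a_y,u\rangle|\le A\,P\|u\|\le A\chi N .
\]
Hence $N^2\le\hat eN+\nu A\chi N$, so $N\le\hat e+\nu A\chi$. Substituting into \eqref{eq:chi}, and using $R(h_\nu)\le R(h^*)+P\|u\|$, we find that for all $\nu>0$ simultaneously,
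\begin{equation}\label{eq:allnu}
R(h_\nu)\le4\sigma\sqrt{\Delta_\theta}+C\hat e\sqrt{1+\frac{J\Lambda}{n\nu}}+CA\Big(\nu+\frac{J\Lambda}{n}\Big).
\end{equation}

By Markov's inequality, $\hat e^2\le32\sigma^2\Delta_\theta/\delta$ with probability at least $1-\delta/2$. If $\bar J>0$, the choice $\nu=\bar J\Lambda/n$ gives \eqref{eq:main}. If $\bar J=0$, or if $\Delta_\theta=0$ and hence $\hat e=0$ almost surely, let $\nu\downarrow0$ in \eqref{eq:allnu}. The risk is continuous in $(W,b)$, so this gives the bound for $h_0$.

For the last claim, Jensen's inequality gives $\|\xi\|\le\tau$, so $\|W^*\xi\|^2\le2\sigma^2\tau^2/\theta$. By Bernstein's inequality, with probability at least $1-\delta/4$,
\[
P_n\|W^*\xi\|^2\le2P\|W^*\xi\|^2+\frac{C\sigma^2\tau^2\Lambda}{\theta n}.
\]
The other term of \eqref{eq:res} depends only on $y$. Because $n_y\le2np_y$, its empirical second moment is at most twice its population second moment. Thus $\hat e^2\le C\sigma^2(\Delta_\theta+\tau^2\Lambda/(\theta n))$, and we use this estimate in place of Markov's inequality.
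\end{proof}

\subsection{Proof of Corollary~\ref{cor:m}}\label{app:m}

\begin{proof}
Let $M_f=\frac1m\sum_i\psi_{f,i}\psi_{f,i}^\top-\E\psi_{f,1}\psi_{f,1}^\top$ and $t=\sup_{f\in\cF}\|M_f\|_*$. Changing one pair changes $t$ by at most $6B^2/m$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$,
\[
t\le\frac{2\mathfrak R_m}{\sqrt m}+6B^2\sqrt{\frac{\ln(1/\delta)}{2m}}\le\frac{Q_m}{4}.
\]
With $U=[I,-I,0]$, we have $|\hat J-J|=\frac12|\tr(U^\top UM_f)|\le t$. Every submatrix of $M_f$ has trace norm at most $t$. So the empirical second-moment matrix of the embeddings is within $t$ of its expectation in trace norm, and their empirical mean satisfies $B\|\hat\mu-\mu\|\le t$. Since $\|\hat\mu\hat\mu^\top-\mu\mu^\top\|_*\le2B\|\hat\mu-\mu\|$, we conclude that
\[
|\hat J-J|+\|\hat\Sigma-\Sigma\|_*\le4t\le Q_m\qquad\text{for all }f\in\cF .
\]

The function $(\theta-\lambda)_+^2$ is $2\theta$-Lipschitz on $[0,\infty)$. Lemma~\ref{lem:mat}(iii) therefore gives $\Delta_\theta\le\hat\Delta_\theta+2Q_m/\theta$. Together with \eqref{eq:H}, applied to $(\hat J,\hat\Sigma)$, it also gives
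\[
\rho\Delta_\theta\le H(J,\Sigma)\le H(\hat J,\hat\Sigma)+2(\eta+\beta\theta)Q_m\le\hat\cL(f)-\cL^*+2(\eta+\beta\theta)Q_m .
\]
Thus $\Delta_\theta\le\bar\Delta$ and $J\le\hat J+Q_m$. Now condition on $\bar S$ and apply Theorem~\ref{thm:main}.
\end{proof}

\section{The Bound for Arbitrary Probes}\label{app:post}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Consider triples $u=(t,(b_y)_y,V)$, with $t\in\R$, acting as
\[
u(x,y)=tW_0\xi+b_y+V\xi .
\]
The residual of $Wf+b$ has this form, with $t=1$ and $V=W-W_0$. Put $q=D/n$. For a constant $M\ge1$ to be chosen, define
\[
[u]=\max\left\{\|u\|_\infty,\ \ \frac{\sqrt{P\|u\|^2}}{M\sqrt q},\ \ \frac{\|V\|_F\sqrt{J/n}}{q}\right\},
\]
where $\|u\|_\infty$ is the supremum of $\|u\|$ over the support of $(f(x),y)$.

We first bound the Rademacher average of $\{\|u\|:[u]\le1\}$. Fix $g\in\R^r$. Let $E_g\subset L^2(P)$ be spanned by the class indicators and $\langle g,W_0\xi\rangle$, so that $\dim E_g\le K+1\le D$. Let $\phi_g$ be a vector of functions forming an orthonormal basis of $E_g$. Let $\xi_g$ be obtained by projecting each coordinate of $\xi$ onto $E_g^\perp$. Then $P\|\xi_g\|^2\le J$, and for some coefficient vector $a$,
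\[
\langle g,u\rangle=\langle a,\phi_g\rangle+\langle V^\top g,\xi_g\rangle,\qquad \|a\|^2\le P\langle g,u\rangle^2 .
\]
Thus $\langle g,u\rangle=\langle v_g,z_g\rangle$, where
\[
z_g=\Big(M\sqrt q\,\phi_g,\ q\sqrt{n/J}\,\xi_g\Big),\qquad
v_g=\Big(\frac{a}{M\sqrt q},\ \frac{\sqrt{J/n}}{q}V^\top g\Big).
\]
If $J=0$, we omit the second components. The vector $z_g$ does not depend on $u$, and $P\|z_g\|^2\le2M^2q^2n$. For standard Gaussian $g$ and $[u]\le1$, we have $\E_g\|v_g\|^2\le2$.

Let $Z'_g$ be the variable of Lemma~\ref{lem:norm} for the vectors $z_g(x_i,y_i)/n$. Then $\E Z_g'^2\le8M^2q^2$. Writing $\|u\|=\sqrt{\pi/2}\,\E_g|\langle g,u\rangle|$ and applying the Cauchy--Schwarz inequality in $g$, we get
\[
\E\sup_{[u]\le1}\Big|\frac1n\sum_is_i\|u(x_i,y_i)\|\Big|\le\sqrt{\pi}\;\E\big(\E_gZ_g'^2\big)^{1/2}\le6Mq .
\]
By contraction, the class $\{\|u\|^2:[u]\le1\}$ obeys the same bound up to a factor of $4$.

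Both classes take values in $[0,1]$ and have second moments at most $M^2q$. Apply symmetrization and Lemma~\ref{lem:tal} to each, with failure probability $e^{-\Lambda}$, and note that $\Lambda/n\le q$. By homogeneity, with probability at least $1-\delta$, all $u$ with $[u]<\infty$ satisfy
\begin{equation}\label{eq:two}
\big|(P_n-P)\|u\|\big|\le C_1Mq\,[u],\qquad \big|(P_n-P)\|u\|^2\big|\le C_1Mq\,[u]^2 ,
\end{equation}
where $C_1\ge1$ is universal and does not depend on $M$.

Choose $M=2C_1$. If the maximum defining $[u]$ is attained by its middle entry, the second inequality in \eqref{eq:two} gives $P\|u\|^2\le2P_n\|u\|^2$. In all cases, therefore,
\[
q\,[u]\le q\|u\|_\infty+\sqrt{2q\,P_n\|u\|^2}+\|V\|_F\sqrt{J/n}.
\]
Substituting this into the first inequality in \eqref{eq:two} completes the proof.
\end{proof}

\section{The Lower Bounds}\label{app:lower}

Throughout this section, the weights are those of Theorem~\ref{thm:lower}. We need one explicit solution of \eqref{eq:star}, which we verify by an argument in the style of the Welch bound \cite{welch}.

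\begin{lemma}\label{lem:min}
Let $d\ge2k$ and $\omega=1-2k/d$. Let $\Pi$ be an orthogonal projection of rank $k$ with constant diagonal. Then $\Gamma_B=(\omega+2)\Pi$ and $\Gamma_W=\omega(I-\Pi)$ attain $\cL^*$.
\end{lemma}

\begin{proof}
Take any feasible pair, with sum $\Gamma$. After scaling coordinates down, we may assume that $\Gamma_{jj}\le1$ for all $j$. For $t\in[0,1]$,
\[
10(1-\sqrt t)-t^2\ge5(1-t)-t\ge2(\omega+2)(1-t)-1,
\]
with equality at $t=1$. Let $\lambda_j$ be the eigenvalues of $\Gamma$. As before, $\tr\Gamma_W\ge\sum_{j>k}\lambda_j$. The objective is therefore at least
\[
4\sum_{j>k}\lambda_j+\sum_j\lambda_j^2+2(\omega+2)\Big(d-\sum_j\lambda_j\Big)-d .
\]
This expression is minimized by $\lambda_j=\omega+2$ for $j\le k$ and $\lambda_j=\omega$ for $j>k$. For the stated pair, $\Gamma$ has these eigenvalues and unit diagonal, and every inequality above is an equality.
\end{proof}

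\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) and (b), give each class $M$ rare inputs of probability $1/(8n)$ each, and one common input of probability $1/K-M/(8n)$. Write $\pi_x$ for the probability of input $x$, and let $d=K(M+1)-1$. The expected number of rare draws in $S$ is $KM/8$. By Markov's inequality, with probability at least $1/2$, at least $3KM/4$ rare inputs are unseen. Call this event $\mathcal A$.

\emph{(a)} Here $d\ge4k$, so $\omega\in[1/2,1]$ in Lemma~\ref{lem:min}. Choose an orthonormal basis $\phi_1,\dots,\phi_d$ of the centered functions of $x$ whose first $k$ members depend only on the class. Choose $\Pi$ by Lemma~\ref{lem:mat}(iv), and an orthonormal basis $v_1,\dots,v_d$ of $\R^d$ whose first $k$ members span its range. Define
\[
f=\sqrt{\omega+2}\sum_{j\le k}\phi_jv_j+\sqrt\omega\sum_{j>k}\phi_jv_j .
\]
By Lemma~\ref{lem:min}, $f$ is a minimizer, and $J=\omega KM$. For inputs $x,x'$ with labels $y,y'$,
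\[
\langle f(x),f(x')\rangle=\frac{\omega\,\mathbf 1\{x=x'\}}{\pi_x}+2K\,\mathbf 1\{y=y'\}-(\omega+2).
\]
A span probe has $W=\sum_xa_xf(x)^\top$, with $a_x=0$ for unseen $x$. Let $A_y$ be the sum of the $a_x$ over class $y$. For some vector $b'$,
\[
h(x)=\omega a_x/\pi_x+2KA_y+b' .
\]
On unseen inputs of class $y$, the residual is $r_y=2KA_y+b'-y$. The mean residual in the class is
\[
\bar r_y=r_y+\omega KA_y=(1+\omega/2)\,r_y+(\omega/2)(y-b').
\]
It follows that $\|y-b'\|\le(4/\omega+1)\max\{\|r_y\|,\|\bar r_y\|\}\le9\max\{\|r_y\|,\|\bar r_y\|\}$.

Let $q_y\le1/K$ be the total probability of the unseen rare inputs of class $y$. For $l\in\{1,2\}$, the contribution of this class to $\E\|h(x)-y\|^l$ is at least
\[
\max\big\{q_y\|r_y\|^l,\ \|\bar r_y\|^l/K\big\}\ge q_y\big(\|y-b'\|/9\big)^l .
\]
Distinct labels are at distance $\sqrt2$, so at most one has $\|y-b'\|<1/\sqrt2$. On $\mathcal A$, the other classes contain at least $3KM/4-M\ge KM/4$ unseen rare inputs. Hence
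\[
\E\|h(x)-y\|^l\ge\frac{KM}{32n}\,(9\sqrt2)^{-l},
\]
which gives both inequalities because $J\le KM$.

\emph{(b)} Let the coordinates of $f$ be a fixed orthonormal basis of the centered functions of $x$. Assign the rare inputs to the classes uniformly at random, with $M$ in each class. The distribution of $x$ does not depend on the assignment. For each assignment, $\Sigma=I$ and $\Sigma_B$ is a projection of rank $k$. Thus $J=d-k=KM$ and $\Delta_1=0$.

Given $S$, the assignment is uniform among those consistent with $S$. On $\mathcal A$, each possible label of an unseen rare input then has conditional probability at most $M/(3KM/4)\le2/3$. Let $y,y'$ be independent draws from this conditional distribution. Any prediction $z$ has
\[
\E\|z-y\|\ge\tfrac12\E\|y-y'\|\ge\sqrt2/6 .
\]
The expected risk, averaged over assignments, is therefore at least
\[
\frac12\cdot\frac{3KM}{32n}\cdot\frac{\sqrt2}{6}\ge\frac{J}{100n}.
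\]

\emph{(c)} Take $d=k$, so that $\cL^*=0$. Let $\phi(y)\in\R^k$ be centered with identity covariance. Let $x=(y,g)$, with $g$ an independent standard Gaussian vector, and set $f=\phi(y)+\sqrt t\,g$. Then $\Sigma=(1+t)I$ and $J=kt$, so $\cL(f)=4kt$.

For a probe $h$, put $r_y=W\phi(y)+b-y$. By the symmetry of $g$,
\[
R(h)=\E\|r_y+\sqrt t\,Wg\|\ge\max\big\{\E\|r_y\|,\ \sqrt t\,\E\|Wg\|\big\}.
\]
Jensen's inequality, applied to the absolute values of the coordinates of $g$ in a singular basis of $W$, gives $\E\|Wg\|\ge\sqrt{2/\pi}\,\|W\|_F$. For independent labels $y,y'$, we thus have
\[
\frac1{\sqrt2}\le\E\|y-y'\|\le2\E\|r_y\|+\sqrt2\,\|W\|_F\le\Big(2+\sqrt{\pi/t}\Big)R(h)\le\frac{4R(h)}{\sqrt t}.
\]

\emph{(d)} Write the label as $y=\frac12(1+u,1-u)$, with $u$ a uniform sign. Let $x=(u,s,z)$, where $s$ is an independent uniform sign and $z$ is an independent Bernoulli variable with mean $1/(4n)$. For $t\in(0,1]$, define
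\[
f=F_1\cdot(1,1)+F_2\cdot(1,-1),\qquad F_1=u+ts,\qquad F_2=t^3s+tz .
\]
At $t=0$, this encoder is a minimizer by Lemma~\ref{lem:min} with $d=2$ and $k=1$. Hence $J\to0$ and $\cL(f)\to\cL^*$ as $t\to0$.

With probability at least $1-\frac14-4(\frac34)^n\ge\frac12$, all labeled examples have $z=0$ and all four values of $(u,s)$ occur. The labeled embeddings then affinely span $\R^2$, and the unique least-squares fit of $u$ is $F_1-t^{-2}F_2=u-z/t$. On this event,
\[
R(h_0)=\frac{1}{4\sqrt2\,nt},
\]
which tends to infinity as $t\to0$.
\end{proof}

\end{document}
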